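# THE VISCOSITY APPROXIMATION METHOD FOR ACCRETIVE OPERATORS BEYOND CONTRACTIONS: CLUSTER SETS OF BOUNDED ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity approximation method for an accretive operator $A$ that has a zero and satisfies a range condition, in a reflexive Banach space with a uniformly Gâteaux differentiable norm and the fixed point property. The usual contraction is replaced by a continuous map $f$, bounded on bounded sets, which satisfies a Banach space version of Browder's condition $(S_+)$. No monotonicity of $I-f$ is assumed. For vanishing, nonsummable weights $\alpha_n$, resolvent parameters with $\alpha_n=o(\lambda_n^2)$, and errors $o(\alpha_n)$, we prove that every bounded sequence of iterates is relatively compact. Its cluster set is internally chain transitive for a reduced dynamics on $A^{-1}0$. If $f$ is Lipschitz on bounded sets, every internally chain transitive set occurs for suitable errors, which gives a necessary and sufficient condition for all bounded inexact sequences to converge strongly. For self-maps of a Hilbert space that are Lipschitz on bounded sets, $(S_+)$ is also necessary for the compactness assertion to hold for all operators and parameters.

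**Keywords.** Accretive operator; Banach space; Chain transitive set; Condition $(S_+)$; Viscosity approximation method.

## 1. Introduction

Consider a real Banach space $X$, an accretive operator $A\subset X\times X$ with resolvents $J^A_\lambda=(I+\lambda A)^{-1}$, and a closed convex set $C$ such that

$$F:=A^{-1}0\ne\emptyset,\qquad \overline{D(A)}\subset C\subset R(I+\lambda A)\quad(\lambda>0).\tag{1.1}$$

Given $f:C\to C$, $\alpha_n\in(0,1]$ and $\lambda_n>0$, the viscosity approximation method (VAM) is the iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)J^A_{\lambda_n}x_n+e_n,\qquad n\ge0.\tag{1.2}$$

We call $\{x_n\}\subset C$ a *VAM sequence* if (1.2) holds with $\|e_n\|/\alpha_n\to0$, and an *exact* one if $e_n\equiv0$. The method goes back to Halpern [1], Moudafi [2] and Xu [3]. Its aim is to solve the variational inequality

$$q\in F,\qquad\langle (I-f)q,J(q-p)\rangle\le0\quad(p\in F),\tag{1.3}$$

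where $J$ is the normalized duality map. Extending a theorem of Aoyama and Toyoda [4] for constant $f$, Xu, Altwaijry, Alzughaibi and Chebbi obtained the following result.

**Theorem 1.1.** [5, Theorem 3.1] *Suppose that $X$ is uniformly convex with a uniformly Gâteaux differentiable norm, that (1.1) holds, that $f$ is a contraction, and that*

- (α) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (λ) *$\inf_n\lambda_n>0$.*

*Then every exact VAM sequence converges strongly to the unique solution of (1.3).*

Quantitative results, also for errors and in geodesic spaces, are given in [6, 7, 8]. In Hilbert spaces, Sulaver [9] recently showed for equilibrium resolvents that (λ) can be relaxed to

- (λ′) $\alpha_n/\lambda_n^2\to0$.

In these papers $f$ is a contraction. The extensions to other maps that we know keep some monotonicity of $I-f$. Suzuki [10] treated Meir–Keeler contractions. The hybrid steepest descent method covers strongly monotone operators [11] and, in finite dimensions, paramonotone ones [12]. Recent work on hierarchical problems, such as [13, 14], also has a monotone or convex upper level.

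Our purpose is to determine the behaviour of bounded VAM sequences with no monotonicity of $I-f$, so that (1.3) may have many isolated solutions. In finite dimensions, the natural tool is the theory of asymptotic pseudotrajectories [15, 16]. That theory needs relatively compact orbits, while neither $f$ nor $J^A_\lambda$ need be compact here. The main step is therefore a compactness theorem.

We work in reflexive spaces with the fixed point property, under (1.1), (α) and (λ′). The map $f$ is bounded on bounded sets and has a property (S), which in Hilbert spaces means that $I-f$ is of Browder's class $(S_+)$ [17]. We prove the following.

1. Every bounded VAM sequence is relatively compact (Theorem 3.1).
2. If $X$ is smooth and $f$ is continuous, its cluster set is internally chain transitive for a dynamics that depends only on $F$ and $f|_F$ (Theorem 3.2). This contains Theorem 1.1 and gives strong convergence for several nonmonotone problems (Corollary 3.1).
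3. If the norm is uniformly Gâteaux differentiable and $f$ is Lipschitz on bounded sets, every internally chain transitive set is the cluster set of a bounded, possibly inexact, VAM sequence (Theorem 4.1). We thus obtain an exact convergence criterion for each individual pair $(A,f)$.

For self-maps of a Hilbert space that are Lipschitz on bounded sets, property (S) cannot be weakened in the first statement (Theorem 4.2).

Section 2 introduces property (S) and the reduced dynamics. Section 3 contains the compactness and convergence theorems, Section 4 their converses, and Section 5 a summary.

## 2. Preliminaries

### 2.1. Smoothness and duality maps

We write $B(y,r)$ for a closed ball. The following facts are standard; see [18].

If $X$ is smooth, then $J$ is single-valued, $(v,x)\mapsto\langle v,Jx\rangle$ is norm continuous, and

$$\|x+v\|^2\le\|x\|^2+2\langle v,J(x+v)\rangle.\tag{2.1}$$

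If the norm is uniformly Gâteaux differentiable, then for fixed $v\in X$ and $c>0$,

$$\|x+sv\|+\|x-sv\|\le2\|x\|+o(s)\quad(s\downarrow0),\quad\text{uniformly for }\|x\|\ge c.\tag{2.2}$$

If $X$ is uniformly smooth, then $X^*$ is uniformly convex and $J$ is uniformly continuous on bounded sets.

### 2.2. Nonexpansive mappings and accretive operators

Accretivity of $A$ means that $\|x-x'\|\le\|x-x'+c(v-v')\|$ for $(x,v),(x',v')\in A$ and $c>0$. Under (1.1), each $J^A_\lambda$ is a nonexpansive self-map of $C$ with fixed point set $F$. The resolvent identity gives

$$J^A_\lambda x=J^A_{\lambda/2}\big(\tfrac12(x+J^A_\lambda x)\big).\tag{2.3}$$

Our standing hypothesis is:

**(H)** Condition (1.1) holds, $X$ is reflexive, and every nonexpansive self-map of a nonempty bounded closed convex subset of $X$ has a fixed point.

Uniformly convex spaces and uniformly smooth spaces have both of these properties [19]. According to the recent preprint [20], every reflexive space has the fixed point property, but we do not use that result.

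Let $\{z_n\}\subset C$ be bounded and let $\mathcal U$ be a free ultrafilter on $\mathbb N$. A *$\mathcal U$-center* of $\{z_n\}$ is a minimizer over $C$ of $\tau(u)=\lim_{\mathcal U}\|z_n-u\|$. The next lemma is the usual asymptotic center argument, as in Reich [21].

**Lemma 2.1.** *Assume (H). If $\|z_n-J^A_1z_n\|\to0$, then $\{z_n\}$ has a $\mathcal U$-center in $F$.*

*Proof.* The function $\tau$ is continuous, convex and coercive, so the centers form a nonempty bounded closed convex set. Since $\tau(J_1^Au)\le\tau(u)$, this set is invariant under $J^A_1$. It therefore contains a fixed point of $J_1^A$. □

### 2.3. Property (S)

A multivalued map will be needed in Section 4, so we give the definition for graphs.

**Definition 2.1.** A set $\Phi\subset C\times C$ has *property (S)* if the following holds. Let $(x_n,u_n)\in\Phi$ and $z_n\in C$ be bounded sequences, let $\mathcal U$ be a free ultrafilter, and let $y$ be a $\mathcal U$-center of $\{z_n\}$. If

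$$\lim_{\mathcal U}\|x_n-y\|=\lim_{\mathcal U}\|z_n-y\|=\lim_{\mathcal U}\big\|\tfrac12(x_n+z_n)-y\big\|=r>0,\tag{2.4}$$

then

$$\lim_{\mathcal U}\|tu_n+(1-t)z_n-y\|<r\quad\text{for some }t\in(0,1].\tag{2.5}$$

A map $f:C\to C$ has property (S) if its graph does.

In a Hilbert space, $I-f$ is *of class $(S_+)$* if $x_n\rightharpoonup y$ and $\limsup_n\langle x_n-f(x_n),x_n-y\rangle\le0$ imply $x_n\to y$.

**Lemma 2.2.**

(i) *Let the norm be uniformly Gâteaux differentiable. Suppose that for all $y\in C$ and $r>0$ there is $\varepsilon\in(0,r)$ such that $\Phi(C\cap B(y,r+\varepsilon))$ is covered by finitely many balls of radius $r-\varepsilon$ centered in $C$. Then $\Phi$ has property (S).*

(ii) *Let $X$ be uniformly smooth. If $\langle f(x)-f(y),J(x-y)\rangle\le k\|x-y\|^2$ on $C$ for some $k<1$, then $f$ has property (S).*

(iii) *Let $X$ be a Hilbert space and let $f$ be bounded on bounded sets. Then $f$ has property (S) if and only if $I-f$ is of class $(S_+)$.*

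*Proof.* Take data as in Definition 2.1 satisfying (2.4).

(i) One of the centers $u\in C$ of the covering satisfies $\lim_{\mathcal U}\|u_n-u\|\le r-\varepsilon$. For $0<s\le1$ we have $y+s(u-y)\in C$, and so $\lim_{\mathcal U}\|z_n-y-s(u-y)\|\ge r$. By (2.2), $\lim_{\mathcal U}\|z_n-y+s(u-y)\|\le r+o(s)$. With $s=t/(1-t)$,

$$tu_n+(1-t)z_n-y=(1-t)[z_n-y+s(u-y)]+t(u_n-u).$$

Hence the limit in (2.5) is at most $r-\varepsilon t+o(t)$.

(ii) Put $j_n=J(\frac12(x_n+z_n)-y)$. By (2.4), both $\langle x_n-y,j_n\rangle$ and $\langle z_n-y,j_n\rangle$ tend to $r^2$ along $\mathcal U$. Uniform convexity of $X^*$ shows that $J(x_n-y)-j_n$ and $J(z_n-y)-j_n$ tend to $0$ along $\mathcal U$.

If (2.5) fails, then (2.1) and $t\downarrow0$ give $\lim_{\mathcal U}\langle f(x_n)-z_n,J(z_n-y)\rangle\ge0$. In the same way, minimality of $y$ gives $\lim_{\mathcal U}\langle y-f(y),J(z_n-y)\rangle\ge0$. Adding, we reach the contradiction

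$$r^2\le\lim_{\mathcal U}\langle f(x_n)-f(y),J(x_n-y)\rangle\le kr^2.$$

(iii) Here (2.4) forces $\lim_{\mathcal U}\|x_n-z_n\|=0$, and the center $y$ is the weak $\mathcal U$-limit of $\{x_n\}$. If (2.5) fails, expanding the square gives $\lim_{\mathcal U}\langle x_n-f(x_n),x_n-y\rangle\le0$. The sequence lies in a separable subspace, so some subsequence converges weakly to $y$ and has the same limits for this expression and for $\|x_n-y\|$. This violates $(S_+)$.

Conversely, suppose that $\{x_n\}$ violates $(S_+)$. Take $z_n=x_n$ and $\mathcal U$ with $\lim_{\mathcal U}\|x_n-y\|>0$. The same expansion shows that (2.5) fails. □

Part (i) applies to contractions and to compact maps, meaning maps that send bounded sets to relatively compact sets. It also applies to $(1-\theta)g+\theta h$, where $g:C\to C$ is nonexpansive, $h:C\to C$ is compact and $0<\theta\le1$.

### 2.4. Tools for the reduced dynamics

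In this subsection $X$ is smooth and $f$ is continuous. A continuous curve $y$ in $F$, defined on an interval, is *driven by* a continuous $X$-valued function $g$ if

$$\|y(t)-p\|^2\le\|y(s)-p\|^2+2\int_s^t\langle g(\sigma),J(y(\sigma)-p)\rangle\,d\sigma\qquad(p\in F,\ s\le t).\tag{2.6}$$

This notion, like Lemma 2.3, is adapted from Bénilan's integral solutions; see [22].

A *trajectory* is a curve $y$ driven by $f(y)-y$. In a Hilbert space, this is the integral form of $y'+N_F(y)\ni f(y)-y$, where $N_F$ is the normal cone. The values of the constant trajectories are exactly the solutions of (1.3). They form a closed set, which we denote by $\Omega$.

An *$(\varepsilon,T)$-chain* in a set $L$ from $a$ to $b$ consists of $m\geq 1$ trajectories $y_i:[0,T_i]\to L$, with $T_i\ge T$, such that

$$\|y_1(0)-a\|<\varepsilon,\qquad\|y_{i+1}(0)-y_i(T_i)\|<\varepsilon\quad(i<m),\qquad\|y_m(T_m)-b\|<\varepsilon.$$

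Following [16], a nonempty compact set $L\subset F$ is *internally chain transitive* if such a chain exists for all $a,b\in L$ and all $\varepsilon,T>0$. Such a set is connected, because a chain with small $\varepsilon$ cannot pass between two disjoint compact pieces.

**Lemma 2.3.** (i) *If $y_1,y_2$ are driven by $g_1,g_2$, then for $s\le t$,*

$$\|y_1(t)-y_2(t)\|^2\le\|y_1(s)-y_2(s)\|^2+2\int_s^t\langle g_1-g_2,J(y_1-y_2)\rangle\,d\sigma.$$

(ii) *A curve driven by $g$, with $\|g\|\le M$, is $2M$-Lipschitz.*

*Proof.* (i) Apply (2.6) on $[t,t+h]$ to $y_1$ with $p=y_2(t+h)$, and to $y_2$ with $p=y_1(t)$. Add, divide by $h$, and let $h\downarrow0$. The upper right Dini derivative of $\|y_1-y_2\|^2$ is thus everywhere at most the continuous function $2\langle g_1-g_2,J(y_1-y_2)\rangle$. This gives the claim.

(ii) Let $m=\max_{\sigma\in[s,t]}\|y(\sigma)-y(s)\|$. Taking $p=y(s)$ in (2.6) gives $m^2\le2M(t-s)m$. □

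The next lemma is the Lyapunov criterion of [16] in our setting.

**Lemma 2.4.** *Let $V:F\to\mathbb R$ be continuous, and suppose that $V(y(t))<V(y(s))$ whenever a trajectory $y$ is nonconstant on $[s,t]$. If $V(\Omega)$ has empty interior, then every internally chain transitive set $L$ is contained in $\Omega$.*

*Proof.* Suppose that $V$ is not constant on $L$, and choose $c\in(\min_LV,\max_LV)\setminus V(\Omega)$. The trajectories $[0,1]\to L$ form a compact set for uniform convergence, by Lemma 2.3(ii) and the Arzelà–Ascoli theorem. Those with $V(y(0))\le c$ satisfy $V(y(1))<c$. By compactness, they satisfy $V(y(1))\le c-\delta$ for a fixed $\delta>0$.

Since $V$ is uniformly continuous on $L$, for small $\varepsilon$ an $(\varepsilon,1)$-chain from a minimizer of $V|_L$ can only lead to points with $V\le c$. This contradicts chain transitivity.

Thus $V$ is constant on $L$, and all trajectories in $L$ are constant. Their initial points are dense in $L$, by the definition of a chain. Hence $L\subset\Omega$. □

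## 3. Viscosity Approximation Method

We first estimate the residual of the proximal point iteration in an arbitrary Banach space. The proof uses Kobayashi's recursive inequality [23]. A bound of this order in Hilbert spaces is due to Brézis and Lions [24], and a counterpart for Mann's iteration is proved in [25].

**Lemma 3.1.** *Assume (1.1). Let $w_0\in C$, $p\in F$, and $w_k=J^A_{\mu_k}w_{k-1}$ for $1\le k\le m$. With $\Lambda=(\sum_{k=1}^m\mu_k^2)^{1/2}$, we have*

$$\|w_m-J^A_1w_m\|\le6\|w_0-p\|/\Lambda.$$

*Proof.* Put $d_{k,l}=\|w_k-w_l\|$ and $D=2\|w_0-p\|$, so that $d_{k,l}\le D$. We have $v_k:=(w_{k-1}-w_k)/\mu_k\in Aw_k$. Accretivity with $c=\mu_k\mu_l/(\mu_k+\mu_l)$ gives

$$(\mu_k+\mu_l)d_{k,l}\le\mu_ld_{k-1,l}+\mu_kd_{k,l-1},\qquad 1\le k<l.\tag{3.1}$$

Let $W_k=\sum_{i\le k}\mu_i^2$ and $s=s_{k,l}=\sum_{k<i\le l}\mu_i$, and set

$$h_{k,l}=s(3\Lambda-s)+(W_{m-1}-W_k)+(W_m-W_l).$$

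Then $h_{k-1,l}=h_{k,l}+\mu_k(3\Lambda-2s)$ and $h_{k,l-1}=h_{k,l}-\mu_l(3\Lambda-2s)$. Hence $h$ satisfies (3.1) with equality.

We show by induction on $k+l$ that $\Lambda^2d_{k,l}\le Dh_{k,l}$ whenever $0\le k\le l\le m$, $k<m$ and $s\le2\Lambda$.

- If $k=l$, then $d_{k,l}=0\le h_{k,l}$.
- If $s\ge\Lambda$, then $h_{k,l}\ge2\Lambda^2$.
- If $k=0$ and $s<\Lambda$, then $W_l\le s^2$, and so $h_{k,l}\ge s(3\Lambda-2s)+\Lambda^2\ge\Lambda^2$.
- Otherwise $1\le k<l$ and $s<\Lambda$. Since $\mu_k\le\Lambda$, the induction hypothesis applies to both terms on the right of (3.1).

As $h_{m-1,m}\le3\Lambda\mu_m$, we get $\|v_m\|\le3D/\Lambda$. Finally, $w_m=J_1^A(w_m+v_m)$ implies $\|w_m-J_1^Aw_m\|\le\|v_m\|$. □

**Lemma 3.2.** *Assume (1.1), (α) and (λ′). If $\{x_n\}\subset C$ is bounded and, for some $M>0$,*

$$\|x_{n+1}-J^A_{\lambda_n}x_n\|\le M\alpha_n\qquad(n\ge0),\tag{3.2}$$

*then $\|x_n-J_1^Ax_n\|\to0$.*

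*Proof.* Put $\gamma_n=\min\{1,\lambda_n^2\}$. Then $\alpha_n/\gamma_n\to0$, and so $\sum_n\gamma_n=\infty$. Fix $R>0$ and $p\in F$. For large $n$, let $m<n$ be the largest index with $\sum_{k=m}^{n-1}\gamma_k\ge R$. This sum is at most $R+1$, and $m\to\infty$ with $n$.

The point $w=J^A_{\lambda_{n-1}}\cdots J^A_{\lambda_m}x_m$ therefore satisfies $\|x_n-w\|\le M\sum_{k=m}^{n-1}\alpha_k\to0$. By Lemma 3.1,

$$\limsup_n\|x_n-J_1^Ax_n\|\le6R^{-1/2}\sup_k\|x_k-p\|.$$

Now let $R\to\infty$. □

From now on we write $z_n=J^A_{\lambda_n}x_n$ and $t_n=\sum_{k<n}\alpha_k$. We put $\nu(t)=n$ for $t\in[t_n,t_{n+1})$, and $\nu(t)=0$ for $t<0$. By (α), $\nu(t)\to\infty$ and $t-t_{\nu(t)}\to0$ as $t\to\infty$. Inequality (3.2) implies

$$\|x_n-p\|\le\|x_m-p\|+M(t_n-t_m)\qquad(p\in F,\ m\le n).\tag{3.3}$$

To prove compactness, we take a limit of the sequence with the largest possible asymptotic radius and look backwards in time. The argument is related in spirit to Ball's energy equation method [26].

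**Theorem 3.1.** *Assume (H), (α) and (λ′), and let $\Phi\subset C\times C$ have property (S). Let $(x_n,u_n)\in\Phi$ be a bounded sequence such that*

$$x_{n+1}=\alpha_nu_n+(1-\alpha_n)J^A_{\lambda_n}x_n+e_n,\qquad\|e_n\|/\alpha_n\to0.$$

*Then $\{x_n\}$ is relatively compact, and its cluster points belong to $F$.*

*Proof.* Inequality (3.2) holds for some $M>0$. By Lemma 3.2, and since $x_{n+1}-z_n\to0$, both $\{x_n\}$ and $\{z_n\}$ are approximate fixed point sequences of $J_1^A$. In particular, all cluster points lie in $F$.

Let $E$ range over the nonempty finite subsets of $F$, and define

$$\rho=\inf_E\ \limsup_n d(x_n,E).$$

If $\rho=0$, the sequence is totally bounded and we are done. Suppose that $\rho>0$.

*Step 1: a time at which the radius is not decreasing.* The sets $\{n:d(x_n,E)>\rho-\varepsilon\}$, $\varepsilon>0$, are infinite and directed downwards. Hence some free ultrafilter $\mathcal U$ contains all of them. For $s\in\mathbb R$, put

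$$\tau_s(u)=\lim_{n\to\mathcal U}\|x_{\nu(t_n+s)}-u\|,\qquad R(s)=\min_{p\in F}\tau_s(p).$$

The minimum is attained, by Lemma 2.1. For every $E$ we have $\min_E\tau_s\le\limsup_nd(x_n,E)$, so $R(s)\le\rho$. The choice of $\mathcal U$ gives $R(0)=\rho$.

By (3.3), the function $R(s)-Ms$ is nonincreasing. In particular, $R\ge\rho/2$ on $[-h_0,0]$, where $h_0=\rho/(2M)$. By Lebesgue's theorem on monotone functions, $R$ is differentiable almost everywhere and

$$\int_{-h_0}^0R'(s)\,ds\ge R(0)-R(-h_0)\ge0.$$

We may therefore fix $s\in(-h_0,0)$ with $R'(s)\ge0$. Put $r=R(s)>0$, and choose $y\in F$ with $\tau_s(y)=r$.

*Step 2: selection of indices.* Let $G(E,\varepsilon)$ be the set of all $k$ such that

$$\|x_k-y\|\le r+\varepsilon,\qquad d(x_{k+1},E)\ge r-\varepsilon,\qquad\|x_{k+1}-y\|\ge\|x_k-y\|-\varepsilon\alpha_k.\tag{3.4}$$

We claim that this set is infinite. Choose $h>0$ so small that $R(s+h)>r-\varepsilon h/2$ and $(M+\varepsilon)h<\varepsilon$. Put $a=\nu(t_n+s)$ and $b=\nu(t_n+s+h)$. Then $t_b-t_a\to h$ as $n\to\infty$. Hence, for all $n$ in some member of $\mathcal U$, we have $a<b$ and

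$$\begin{aligned}\|x_a-y\|+M(t_b-t_a)&<r+\varepsilon,\\ d(x_b,E)-M(t_b-t_a)&>r-\varepsilon,\\ \|x_b-y\|-\|x_a-y\|&>-\varepsilon(t_b-t_a).\end{aligned}$$

By (3.3), the first two lines give the first two inequalities of (3.4) for every $k\in[a,b)$. By telescoping, the third line gives the last inequality of (3.4) for at least one such $k$. Since $a\to\infty$, the claim follows.

*Step 3: the contradiction.* The sets $G(E,\varepsilon)$ are directed downwards, so they belong to a common free ultrafilter $\mathcal V$. By (3.4) and $x_{k+1}-z_k\to0$,

$$\lim_{\mathcal V}\|z_k-y\|\le\lim_{\mathcal V}\|x_k-y\|\le r\le\lim_{\mathcal V}\|z_k-p\|\qquad(p\in F).$$

By Lemma 2.1, $y$ is therefore a $\mathcal V$-center of $\{z_k\}$. From (2.3) we get

$$\|z_k-y\|\le\big\|\tfrac12(x_k+z_k)-y\big\|\le\|x_k-y\|,$$

so (2.4) holds for $\mathcal V$.

The function $\psi_k(t)=\|tu_k+(1-t)z_k-y\|$ is convex. For $k\in G(E,\varepsilon)$,

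$$\psi_k(\alpha_k)\ge\|x_{k+1}-y\|-\|e_k\|\ge\psi_k(0)-\varepsilon\alpha_k-\|e_k\|.$$

It follows that $\psi_k(t)\ge\psi_k(0)-t(\varepsilon+\|e_k\|/\alpha_k)$ for $t\ge\alpha_k$. Since $\varepsilon$ is arbitrary, $\lim_{\mathcal V}\psi_k(t)\ge r$ for every $t\in(0,1]$. This contradicts property (S). □

Compactness allows us to pass to the limit on the time scale $t_n$.

**Lemma 3.3.** *Let $X$ be smooth, and assume (1.1) and (α). Let $\{x_n\}\subset C$ be relatively compact with cluster set $L\subset F$, and suppose that $x_{n+1}=z_n+\alpha_nv_n$ with $\|v_n\|\le M$. Then:*

(i) *$x_{n+1}-x_n\to0$ and $z_n-x_n\to0$;*

(ii) *every sequence $s_j\to\infty$ has a subsequence along which $x_{\nu(s_j+t)}$ converges, locally uniformly in $t$, to a continuous curve $y:\mathbb R\to L$;*

(iii) *if $v_{\nu(s_j+t)}\to g(t)$ pointwise along this subsequence, with $g$ continuous, then $y$ is driven by $g$.*

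*Proof.* We have $d(x_n,F)\to0$, and (3.3) gives

$$\|x_n-x_m\|\le2d(x_m,F)+M(t_n-t_m)\qquad(m\le n).$$

This proves (i). For (ii), a diagonal argument gives convergence for all rational $t$. The displayed estimate extends this to locally uniform convergence to an $M$-Lipschitz curve.

For (iii), fix $p\in F$. By (2.1),

$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2+2\int_{t_k}^{t_{k+1}}\langle v_{\nu(\sigma)},J(x_{\nu(\sigma)+1}-p)\rangle\,d\sigma.$$

Sum over $\nu(s_j+s)\le k<\nu(s_j+t)$. Part (i) and dominated convergence give (2.6). □

**Theorem 3.2.** *Let $X$ be smooth, and assume (H), (α) and (λ′). Let $f:C\to C$ be continuous, bounded on bounded sets, and have property (S). Then every bounded VAM sequence is relatively compact, and its cluster set $L$ is internally chain transitive. Each point of $L$ lies on a trajectory $\mathbb R\to L$.*

*In particular, if every internally chain transitive set is a singleton, then every bounded VAM sequence converges strongly to a solution of (1.3).*

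*Proof.* By Theorem 3.1, the sequence is relatively compact and $L\subset F$. Apply Lemma 3.3 with $v_n=f(x_n)-z_n+e_n/\alpha_n$. Every limit curve $y$ is driven by $f(y)-y$, so it is a trajectory. If $x_{n_j}\to a$, the choice $s_j=t_{n_j}$ gives a trajectory with $y(0)=a$.

Fix $\varepsilon,T>0$. For every sufficiently large $s$ there is a trajectory $y:[0,2T]\to L$ with

$$\|x_{\nu(s+t)}-y(t)\|<\varepsilon/2\qquad(0\le t\le2T).\tag{3.5}$$

Indeed, a sequence of exceptional values $s_j\to\infty$ would contradict Lemma 3.3.

Given $a,b\in L$, choose large $s$ and $s'\ge s+T$ with $\|x_{\nu(s)}-a\|<\varepsilon/2$ and $\|x_{\nu(s')}-b\|<\varepsilon/2$. Divide $[s,s']$ into intervals with lengths in $[T,2T]$, and apply (3.5) at each left endpoint. This produces an $(\varepsilon,T)$-chain from $a$ to $b$.

Finally, if $L=\{q\}$, then $x_n\to q$ and the constant curve $q$ is a trajectory. Hence $q\in\Omega$. □

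**Remark 3.1.** Let $f$ be bounded on bounded sets. Every VAM sequence is bounded if $C$ is bounded or if $\limsup_{\|x\|\to\infty}\|f(x)\|/\|x\|<1$. Indeed, for $p\in F$ there are then $k\in[0,1)$ and $c>0$ with

$$\|x_{n+1}-p\|\le(1-(1-k)\alpha_n)\|x_n-p\|+c\alpha_n.$$

By induction, $\|x_n-p\|\le\max\{\|x_0-p\|,c/(1-k)\}$.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.2, every bounded VAM sequence converges strongly to a point of $\Omega$ in each of the following cases.*

(i) *$\langle(I-f)x-(I-f)y,J(x-y)\rangle>0$ for all distinct $x,y\in F$.*

(ii) *There is $q\in F$ with $\langle(I-f)y,J(y-q)\rangle>0$ for all $y\in F\setminus\{q\}$.*

(iii) *$X$ is a Hilbert space, $f=I-\nabla\varphi$ on $F$ for a possibly nonconvex $\varphi\in C^1(X)$, and $\Omega$ is at most countable.*

(iv) *$F$ is a segment, a half-line or a line, and $\Omega$ contains no nondegenerate segment.*

*Proof.* Let $L$ be the cluster set.

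(i) Suppose that $a,b\in L$ satisfy $\|a-b\|=\operatorname{diam}L>0$. Take trajectories $y_1,y_2:\mathbb R\to L$ with $y_1(0)=a$ and $y_2(0)=b$. Lemma 2.3(i) gives $\|y_1(-1)-y_2(-1)\|>\|a-b\|$, which is impossible.

(ii) Taking $p=q$ in (1.3) shows that $\Omega\subset\{q\}$. By (2.6), Lemma 2.4 applies with $V=\|\cdot-q\|^2$.

(iii) A trajectory is locally Lipschitz, hence differentiable almost everywhere. At an interior point $t$ of differentiability, (2.6) gives

$$\langle y'(t)+\nabla\varphi(y(t)),p-y(t)\rangle\ge0\qquad(p\in F).$$

Take $p=y(t\pm h)$, divide by $h$, and let $h\downarrow0$. We obtain $(\varphi\circ y)'(t)=-\|y'(t)\|^2$. Lemma 2.4 with $V=\varphi$ now gives $L\subset\Omega$. Being connected and at most countable, $L$ is a singleton.

(iv) Write $F=\{a+sb:s\in\Delta\}$, where $\|b\|=1$ and $\Delta$ is a closed interval. Choose $\varphi\in C^1(\mathbb R)$ with $\varphi'(s)=\langle(I-f)(a+sb),Jb\rangle$ on $\Delta$. Since $J(sb)=sJb$, the trajectories are those of the scalar problem on $\Delta$ with the map $I-\varphi'$. As in (iii), $\varphi$ strictly decreases along nonconstant trajectories.

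In this coordinate, $\Omega$ consists of zeros of $\varphi'$ and possibly endpoints of $\Delta$. By the one-dimensional Sard theorem, $\varphi(\Omega)$ is a null set. Thus $L$ is a connected subset of $\Omega$, and hence a singleton. □

**Remark 3.2.** Conditions (α) and (λ) imply (λ′). Theorem 1.1 is therefore contained in Corollary 3.1(i), by Lemma 2.2(i) and Remark 3.1. Uniqueness in case (i) follows by adding the inequalities (1.3) for two solutions.

Cases (iii) and (iv) allow several isolated solutions. For a simple example, let $b$ be a unit vector in a Hilbert space, let $F$ be a closed subspace containing $b$, and let $f(x)=2\tanh(\langle x,b\rangle)b$. Here $\varphi(x)=\frac12\|x\|^2-2\log\cosh\langle x,b\rangle$, and $\Omega$ has three points. Every VAM sequence converges strongly to one of them.

## 4. Converse Results

We next show that the description of the cluster sets in Theorem 3.2 is complete. For abstract asymptotic pseudotrajectories, the corresponding fact is due to Benaïm and Hirsch [15]. Here it must be achieved with the prescribed resolvents and with errors $o(\alpha_n)$. We use a linear feedback term, a device familiar from synchronization and data assimilation.

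**Theorem 4.1.** *Let the norm of $X$ be uniformly Gâteaux differentiable, and assume (H), (α) and (λ′). Let $f:C\to C$ be Lipschitz on bounded sets. Then every internally chain transitive set $L$ is the cluster set of a relatively compact VAM sequence with the given $A$, $\{\alpha_n\}$ and $\{\lambda_n\}$.*

*Proof.* Choose $\{a_j\}\subset L$ with every tail dense in $L$. Concatenate $(1/j,1)$-chains from $a_j$ to $a_{j+1}$, for $j\ge1$. This gives a right-continuous curve $w:[0,\infty)\to L$ whose cluster set at infinity is $L$. It is made of trajectories of duration at least $1$, separated by jumps that tend to $0$.

By Lemma 2.3(ii), the pieces have a common Lipschitz constant. An interval of length $\ell$ contains at most $\ell+1$ jumps. As in Lemma 3.3, every sequence $s_j\to\infty$ therefore has a subsequence along which $w(s_j+\cdot)$ converges locally uniformly to a continuous curve $\tilde w:\mathbb R\to L$. Adding (2.6) over the pieces and passing to the limit shows that $\tilde w$ is a trajectory.

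Fix $p\in F$ and $R>1$ with $L\subset B(p,R-1)$, and put $D=C\cap B(p,R)$. Choose $\kappa$ larger than both $\sup_{x\in D}\|f(x)-p\|$ and the Lipschitz constant of $f$ on $C\cap B(p,3R)$. Define

$$\Phi=\Big\{\Big(x,\frac{f(x)+\kappa a}{1+\kappa}\Big):x\in D,\ a\in L\Big\}.$$

The choice of $\kappa$ gives $\Phi(D)\subset D$.

We verify the hypothesis of Lemma 2.2(i). For $r>R$, the single ball $B(p,R)$ suffices. For $r\le R$, choose $\varepsilon\in(0,r)$ with $\frac{\kappa}{1+\kappa}(r+\varepsilon)<r-\varepsilon$. If $B(y,r+\varepsilon)$ meets $D$, then $y\in B(p,3R)$. The image of this ball under $\Phi$ then lies within distance $\frac{\kappa}{1+\kappa}(r+\varepsilon)$ of the compact set $(f(y)+\kappa L)/(1+\kappa)\subset C$. Hence $\Phi$ has property (S).

Choose $N$ such that $\beta_n:=(1+\kappa)\alpha_n\le1$ for $n\ge N$. Put $x_0=\dots=x_N=p$ and

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)z_n+\kappa\alpha_n(w(t_n)-z_n),\qquad n\ge N.\tag{4.1}$$

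By induction, $x_n\in D$ and $x_{n+1}=\beta_nu_n+(1-\beta_n)z_n$ with $(x_n,u_n)\in\Phi$. Theorem 3.1, applied with the weights $\beta_n$, shows that $\{x_n\}$ is relatively compact with cluster points in $F$.

Given $s_j\to\infty$, pass to a subsequence along which $x_{\nu(s_j+\cdot)}\to y$ and $w(s_j+\cdot)\to\tilde w$ locally uniformly. By Lemma 3.3, $y$ is driven by $f(y)-y+\kappa(\tilde w-y)$. By Lemma 2.3(i) and the choice of $\kappa$, the function $\delta=\|y-\tilde w\|^2$ satisfies

$$\delta(t)\le\delta(s)-2\int_s^t\delta(\sigma)\,d\sigma\qquad(s\le t).$$

Thus $\delta$ is nonincreasing and $2(t-s)\delta(t)\le\delta(s)$. Since $\delta$ is bounded, letting $s\to-\infty$ gives $\delta\equiv0$.

Consequently $x_{\nu(s)}-w(s)\to0$ as $s\to\infty$, so the cluster set of $\{x_n\}$ is $L$. By Lemma 3.3(i), we also have $w(t_n)-z_n\to0$. The last term in (4.1) is therefore $o(\alpha_n)$, and $\{x_n\}$ is a VAM sequence. □

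Theorems 3.2 and 4.1 together give the exact criterion.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1, suppose that $f$ has property (S). Then the cluster sets of the bounded VAM sequences are exactly the internally chain transitive sets. In particular, all bounded VAM sequences converge strongly if and only if every internally chain transitive set is a singleton.*

**Remark 4.1.** The criterion depends on $A$ and $f$ only through $F$ and $f|_F$, and it does not depend on the admissible parameters. Its necessity part requires the errors. For $A=0$ and $f=I$ on $\mathbb R$, all exact sequences are constant, although every compact interval is internally chain transitive.

Our last theorem shows that property (S) is the precise condition for compactness in Hilbert spaces. The construction uses the device of Genel and Lindenstrauss [27], in which an orbit turns slowly through an orthonormal sequence.

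**Theorem 4.2.** *Let $H$ be a Hilbert space and let $f:H\to H$ be Lipschitz on bounded sets. The following are equivalent.*

(a) *$I-f$ is of class $(S_+)$.*

(b) *For every maximal monotone $A$ with a zero, and all parameters satisfying (α) and (λ), every bounded exact VAM sequence is relatively compact.*

*Proof.* Lemma 2.2(iii) and Theorem 3.1 show that (a) implies (b).

Suppose that (a) fails. After passing to a subsequence, translating and rescaling, we may assume that the violating sequence is weakly null with norms tending to $1$. Gram–Schmidt orthogonalization of a further subsequence, together with the Lipschitz property, gives an orthonormal sequence $\{b_n\}_{n\ge1}$ with $\liminf_n\langle f(b_n),b_n\rangle\ge1$.

Let $\eta_n=8^{-n}$, and let $K$ be a Lipschitz constant of $f$ on $B(0,2)$. Select a subsequence inductively so that, with $c_n=f((1+4\eta_n)b_n)$,

$$\langle c_n,b_n\rangle\ge1-(4K+1)\eta_n,\qquad|\langle c_n,b_m\rangle|\le\eta_n^2\quad(m>n).\tag{4.2}$$

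*Step 1: the values of the resolvents.* Define $\theta_n=\pi/(2N_n)$ and $q_n\in(0,1)$ by

$$q_n^{N_n}=\frac{1+4\eta_{n+1}}{1+\eta_n},$$

where the integer $N_n$ is so large that $q_n<\cos\theta_n$. This is possible because $\cos^N(\pi/(2N))\to1$. Let $\{z_k\}_{k\ge0}$ run through blocks $n=1,2,\dots$. Block $n$ consists of

$$(1+4\eta_n)b_n,\qquad(1+3\eta_n)b_n,\qquad(1+2\eta_n)b_n,$$

followed by

$$(1+\eta_n)q_n^j\big(\cos(j\theta_n)b_n+\sin(j\theta_n)b_{n+1}\big),\qquad0\le j<N_n.$$

The value $j=N_n$ gives the first point of the next block. The norms $\|z_k\|$ decrease strictly and lie in $(1,3/2]$. Put

$$W_k=\{0\}\cup\{z_l:l>k\},\qquad\gamma_k(x)=\inf_{w\in W_k}\langle x-z_k,z_k-w\rangle.$$

Each $\gamma_k$ is Lipschitz.

We claim that $\gamma_k(z_{k-1})>0$ for $k\ge1$. We can write $z_{k-1}-z_k=az_k/\|z_k\|-\xi$, with $a>0$ and $\xi\perp z_k$. For a radial step, $\xi=0$. For a turning step that ends at the angle $\theta\in(0,\pi/2]$,

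$$a=\|z_{k-1}\|(\cos\theta_n-q_n),\qquad\xi=\|z_{k-1}\|\sin\theta_n\,(-\sin\theta\,b_n+\cos\theta\,b_{n+1}).$$

In both cases $\langle\xi,w\rangle\ge0$ for $w\in W_k$. Indeed, later points of block $n$ have larger angles, while points of later blocks have zero $b_n$-coordinate and nonnegative $b_{n+1}$-coordinate. Hence $\gamma_k(z_{k-1})\ge a(\|z_k\|-\|z_{k+1}\|)>0$.

*Step 2: the weights.* Put $x_0=2z_0$, so that $\gamma_0(x_0)>0$. Define

$$x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)z_k,$$

choosing $\alpha_k$ recursively as follows. Call $k$ *special* if $z_k=(1+3\eta_n)b_n$ for some $n$.

If $k$ is not special, take $\alpha_k\in(0,2^{-k}]$ so small that $\|x_{k+1}-z_k\|\le2^{-k}$ and $\gamma_{k+1}(x_{k+1})>0$. When $z_k=(1+4\eta_n)b_n$, require also that $\|f(x_{k+1})-c_n\|\le\eta_n^2$. Step 1 and continuity make this possible.

If $k$ is special, take $\alpha_k=1/(n+8K+32)$. Then $\|f(x_k)-c_n\|\le\eta_n^2$. By (4.2), the vector

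$$d=x_{k+1}-z_{k+1}=\eta_nb_n+\alpha_k(f(x_k)-z_k)$$

satisfies

$$\langle d,b_n\rangle\ge\eta_n-\alpha_k(4K+5)\eta_n\ge\frac{\eta_n}2,\qquad|\langle d,b_m\rangle|\le2\alpha_k\eta_n^2\le\frac{\eta_n^2}{16}\quad(m>n).$$

Each $w\in W_{k+1}$ has $b_n$-coordinate at most $1+\eta_n$. It has at most two other nonzero coordinates, each with index greater than $n$ and modulus at most $2$. Therefore

$$\gamma_{k+1}(x_{k+1})\ge\eta_n^2/2-\eta_n^2/4>0.$$

The weights satisfy (α). Since $\{c_n\}$ is bounded, we also have $x_{k+1}-z_k\to0$. Thus $\{x_k\}$ is bounded but not relatively compact.

*Step 3: the operator.* Put $\delta_k=\gamma_k(x_k)>0$. Choose $\lambda_l\ge1$ recursively so that $v_l=(x_l-z_l)/\lambda_l$ satisfies $3\|v_l\|\le\delta_k/\lambda_k$ for all $k<l$. Then

$$\langle v_k,z_k\rangle\ge0,\qquad\langle v_k-v_l,z_k-z_l\rangle\ge\delta_k/\lambda_k-3\|v_l\|\ge0\quad(k<l).$$

So the set $\{(0,0)\}\cup\{(z_k,v_k):k\ge0\}$ is monotone. Any maximal monotone extension $A$ satisfies $0\in A0$ and $J^A_{\lambda_k}x_k=z_k$. Hence $\{x_k\}$ is an exact VAM sequence, and (b) fails. □

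## 5. Conclusion

In Theorem 1.1, the contraction keeps the iterates bounded, makes them relatively compact, and singles out their limit. We have separated these roles. Under (H), (α) and (λ′), and for $f$ bounded on bounded sets, property (S) makes every bounded VAM sequence relatively compact. If, in addition, the norm is uniformly Gâteaux differentiable and $f$ is Lipschitz on bounded sets, the cluster sets of bounded sequences with errors $o(\alpha_n)$ are exactly the internally chain transitive sets of the reduced dynamics on $A^{-1}0$.

Two questions are not settled here. The first is which of these sets can occur for exact sequences. The second is whether property (S) is necessary for compactness outside Hilbert spaces.
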